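# A Short Proof of the Error Estimate for Spherical Neural Network Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin, Zeng and Xu constructed an interpolating network on the sphere with a bounded sigmoidal activation function, and stated a bound for its error in terms of the modulus of smoothness of the target function. We give a short, self-contained proof under their hypotheses, with the convention, needed for their construction, that each node belongs to its own cell. One inequality for the output weights yields the existence of the interpolant and controls its error. The bound as printed can fail in a small cap around the last node, as we show by an example. We prove it for the original network outside that cap, identify the missing term inside the cap, and prove it on the whole sphere after either of two small changes to the network.

**Keywords** Spherical neural network · Exact interpolation · Error estimate · Sigmoidal function

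**Mathematics Subject Classification** 41A25 · 41A05 · 41A63

## 1 Introduction

Measurements in the earth sciences are often taken at irregularly placed points of a sphere, and the measured function has to be recovered from them [4]. The established interpolation methods use spherical polynomials [11] or spherical radial basis functions [5, 10]. Error estimates for the latter usually require a smooth target function.

Lin, Zeng and Xu [7] proposed instead a spherical neural network (SNN)

$$N_n(x)=\sum_{j=1}^n c_j\,\sigma\big(a_jg(x)+b_j\big),\qquad x\in\mathbb S^d. \tag{1}$$

Here $\sigma$ is bounded and sigmoidal, $g$ measures distance along a path through the nodes, and $a_j,b_j$ are explicit functions of a steepness parameter $A$. The inner weights follow Llanas and Sainz [9], and the function $g$ comes from Lin, Cao, Chang and Xu [6]. Cao, Lin and Xu [1] treat related interpolants in metric spaces.

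**Problem.** Given $f\in C(\mathbb S^d)$ and distinct nodes $x_1,\dots,x_n$, find weights $c_j$ with $N_n(x_i)=f_i:=f(x_i)$ for all $i$, and estimate $f-N_n$.

Put $V:=\sum_{j<n}|f_j-f_{j+1}|+|f_n|$; the remaining notation is defined below. The main theorem of [7], its Theorem 2, asserts that if

$$\delta_\sigma(A)\le\frac1{4n}\qquad\text{and}\qquad n\,\delta_\sigma(A)\,V\le\tau_X^d\,\omega(f,h_X), \tag{2}$$

then, with $C$ depending only on $\sigma$ and $d$, every $x\in\mathbb S^d$ satisfies

$$|f(x)-N_n(x)|\le C\,\tau_X^d\,\omega(f,h_X). \tag{3}$$

The proof in [7] obtains existence from a determinant and diagonal dominance. It then introduces a second network, imports the error bound for that network from [6], and compares the two networks by a matrix perturbation argument.

The proof below uses no matrices, no second network and no result from [6]. The inequality $\sum_j|c_j|\le 2V$ gives existence at once. It also shows that $N_n(x)$ is close to an affine combination of two consecutive data values, and the triangle inequality places the corresponding nodes near $x$. Two ingredients are borrowed. Comparing a steep sigmoidal network with a step function is classical [2, 9]. Differencing consecutive equations and absorbing a small $\ell^1$ term both occur in [7]. The saving comes from applying this step to an arbitrary weight vector and then estimating the interpolant directly.

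The statement in [7] needs two corrections.

- Its rule for assigning points to nodes can make interpolation impossible. We therefore require each node to be assigned to itself (Sect. 2).
- Even then, (3) can fail near $x_n$, where the last neuron switches off (Example 1).

With the first correction, and for nodes ordered as in [7], we prove under (2) that the original network satisfies (3) with $C=8+6\|\sigma\|$ at every point farther than $2h_X$ from $x_n$. At the other points we identify the missing term. If $g$ is truncated at $g(x_n)$, which changes no weight, then (3) holds on the whole sphere. Making the last neuron constant has the same effect, with $C=9+6\|\sigma\|$.

Section 2 describes the nodes and the function $g$. Section 3 proves existence, and Sect. 4 proves the error estimate.

## 2 Preliminaries

Let $d(\cdot,\cdot)$ denote geodesic distance on $\mathbb S^d$, and let $X=\{x_1,\dots,x_n\}$ consist of $n\ge2$ distinct points. Its mesh norm, separation radius and mesh ratio are

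$$h=h_X:=\max_{x\in\mathbb S^d}\min_j d(x,x_j),\qquad q_X:=\frac12\min_{i\ne j}d(x_i,x_j),\qquad \tau_X:=\frac{h_X}{q_X}\ge1 .$$

As in [7], we assume throughout that the nodes are numbered so that

$$d(x_j,x_{j+1})\le4h,\qquad 1\le j<n. \tag{4}$$

The further assumption in [7], that the path through the nodes does not cross itself, is not needed.

Fix any map $k:\mathbb S^d\to\{1,\dots,n\}$ such that

$$d(x,x_{k(x)})\le h\ \text{ for all }x,\qquad k(x_j)=j\ \text{ for all }j, \tag{5}$$

and define

$$t_j:=\sum_{i=1}^{j-1}d(x_i,x_{i+1}),\qquad g(x):=t_{k(x)}+d(x,x_{k(x)}). \tag{6}$$

Then $g(x_j)=t_j$ and $0=t_1<\dots<t_n$.

The function $g$ is the general distance from $x_1$ used in [7], with two points made precise.

First, [7] takes $k(x)$ to be the least $j$ with $d(x,x_j)\le h$, and its proofs use $g(x_1)<\dots<g(x_n)$. That rule does not guarantee these inequalities. For the nodes at angles $0,\pi/4,\pi,7\pi/4$ on $\mathbb S^1$ we have $h=3\pi/8$, and the rule gives $g(x_2)=g(x_4)=\pi/4$. No function of $g$ can then interpolate data with $f_2\ne f_4$. Once each node is assigned to itself, the rule of [7] satisfies (5). So does the nearest-node rule later used by Lin, Zeng and Zhang [8].

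Second, the sum in [7, Eq. (4)] runs one index further than ours, and so calls for a point $x_{n+1}$ that is not defined. We use the upper limit found in [8]. Remark 3 covers the printed one.

## 3 Existence of the Interpolating SNN

Let $\sigma:\mathbb R\to\mathbb R$ be sigmoidal, that is, $\sigma(t)\to1$ as $t\to+\infty$ and $\sigma(t)\to0$ as $t\to-\infty$. For $A>0$ put

$$\delta=\delta_\sigma(A):=\sup_{t\ge A}\max\{|1-\sigma(t)|,\ |\sigma(-t)|\},$$

so that $\delta\to0$ as $A\to\infty$. Set $\Delta_j:=t_{j+1}-t_j$ for $j<n$, and $\Delta_n:=\Delta_{n-1}$. The network of [7] is

$$N_n(x)=\sum_{j=1}^nc_j\,\varphi_j(g(x)),\qquad \varphi_j(t):=\sigma\Big(A-2A\,\frac{t-t_j}{\Delta_j}\Big).$$

The argument of $\sigma$ is at least $A$ when $t\le t_j$, and at most $-A$ when $t\ge t_j+\Delta_j$. Hence

$$|\varphi_j(t)-1|\le\delta\quad(t\le t_j),\qquad\quad |\varphi_j(t)|\le\delta\quad(j<n,\ t\ge t_{j+1}). \tag{7}$$

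For $c\in\mathbb R^n$ write $\|c\|_1:=\sum_j|c_j|$ and introduce the tail sums

$$u_i:=c_i+\dots+c_n,\qquad u_{n+1}:=0 .$$

By (7), $\varphi_j(t_i)$ is within $\delta$ of $1$ if $j\ge i$, and within $\delta$ of $0$ if $j<i$. Therefore

$$|N_n(x_i)-u_i|\le\delta\|c\|_1,\qquad 1\le i\le n. \tag{8}$$

We set $f_{n+1}:=0$, so that $V=\sum_{i=1}^n|f_i-f_{i+1}|$.

**Theorem 1** *Let $\sigma$ be sigmoidal, let $g$ be given by (5) and (6), and suppose $\delta\le1/(4n)$. For any real $f_1,\dots,f_n$ there is exactly one $c\in\mathbb R^n$ with $N_n(x_i)=f_i$ for all $i$, and*

$$\|c\|_1\le2V. \tag{9}$$

*Proof* Take any $c\in\mathbb R^n$, and let $f_i:=N_n(x_i)$ be the data it produces. Since $c_i=u_i-u_{i+1}$, (8) gives

$$\|c\|_1=\sum_{i=1}^n|u_i-u_{i+1}|\le V+2n\delta\|c\|_1\le V+\tfrac12\|c\|_1 .$$

This is (9). In particular, zero data force $c=0$. The linear map $c\mapsto(N_n(x_i))_{i=1}^n$ of $\mathbb R^n$ into itself is thus injective, and hence bijective. □

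## 4 Error Estimate for the Interpolant

The modulus of smoothness [3] of $f\in C(\mathbb S^d)$ is

$$\omega(f,t):=\sup\Big\{|f(\rho x)-f(x)|:\ x\in\mathbb S^d,\ \rho\in SO(d+1),\ \max_{z\in\mathbb S^d} d(z,\rho z)\le t\Big\}.$$

Write $\omega:=\omega(f,h)$ and $\|\sigma\|:=\sup_t|\sigma(t)|$. A rotation through the angle $d(x,y)$ in a plane containing $x$ and $y$ takes $x$ to $y$ and moves no point by more than $d(x,y)$. Cutting a shortest arc into $r$ equal parts, we obtain for every positive integer $r$

$$|f(x)-f(y)|\le r\omega\qquad\text{whenever } d(x,y)\le rh. \tag{10}$$

The only other geometric fact we need is the following.

**Lemma 1** *Let $x\in\mathbb S^d$, and let $m$ be the largest index with $t_m\le g(x)$. Then $d(x,x_m)\le2h$.*

*Proof* Put $k=k(x)$. Since $t_k\le g(x)$, we have $k\le m$. The triangle inequality along $x_k,\dots,x_m$ gives

$$d(x_k,x_m)\le t_m-t_k\le g(x)-t_k=d(x,x_k)\le h .$$

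Hence $d(x,x_m)\le d(x,x_k)+d(x_k,x_m)\le2h$. □

**Theorem 2** *Assume (4)–(6). Let $\sigma$ be a bounded sigmoidal function with $\delta\le1/(4n)$, let $f\in C(\mathbb S^d)$, and let $N_n$ be its interpolant from Theorem 1. Put*

$$\varepsilon:=(6+4\|\sigma\|)\,\omega+4(1+\|\sigma\|)\,\delta V .$$

*(i) If $g(x)\le t_n$, then $|f(x)-N_n(x)|\le\varepsilon$.*

*(ii) If $g(x)>t_n$, then $d(x,x_n)\le2h$ and*

$$\big|f(x)-N_n(x)-f_n\big(1-\varphi_n(g(x))\big)\big|\le\varepsilon .$$

*(iii) The network $N_n^*(x):=\sum_{j=1}^nc_j\varphi_j(\min\{g(x),t_n\})$, which has the same weights, interpolates $f$ on $X$ and satisfies $|f(x)-N_n^*(x)|\le\varepsilon$ for all $x\in\mathbb S^d$.*

*If (2) holds, then $\varepsilon\le(8+6\|\sigma\|)\,\tau_X^d\,\omega(f,h_X)$.*

*Proof* Fix $x$, take $m$ as in Lemma 1, and put $\theta:=\varphi_m(g(x))$. By (7), $\varphi_j(g(x))$ is within $\delta$ of $0$ for $j<m$, and within $\delta$ of $1$ for $j>m$. So $N_n(x)$ is within $\delta\|c\|_1$ of

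$$\theta c_m+u_{m+1}=\theta u_m+(1-\theta)u_{m+1}.$$

We replace $u_m,u_{m+1}$ by $f_m,f_{m+1}$ using (8), and then apply (9):

$$\big|N_n(x)-\theta f_m-(1-\theta)f_{m+1}\big|\le(1+|\theta|+|1-\theta|)\,\delta\|c\|_1\le4(1+\|\sigma\|)\,\delta V .$$

Lemma 1 and (10) give $|f(x)-f_m|\le2\omega$. Consequently

$$\big|f(x)-N_n(x)-(1-\theta)(f_m-f_{m+1})\big|\le2\omega+4(1+\|\sigma\|)\,\delta V. \tag{11}$$

If $g(x)<t_n$, then $m<n$, and $|f_m-f_{m+1}|\le4\omega$ by (4) and (10). Thus (11) gives $|f(x)-N_n(x)|\le\varepsilon$.

If $g(x)\ge t_n$, then $m=n$ and $f_{m+1}=0$, so Lemma 1 and (11) give (ii). In this case $N_n^*(x)=N_n(x_n)=f_n$, which is within $2\omega$ of $f(x)$.

Since $N_n^*=N_n$ wherever $g\le t_n$, and in particular on $X$, both (i) and (iii) follow. Finally, (2) and $n\ge2$ give $\delta V\le\frac12\tau_X^d\omega$. Together with $\tau_X\ge1$, this proves the last assertion. □

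The extra term in (ii) cannot be dropped, so (3) does not hold on the whole sphere for the unmodified network.

**Example 1** On $\mathbb S^2$ take the nodes $e_1,e_2,e_3,-e_1,-e_2,-e_3$, in this order. Consecutive nodes are $\pi/2$ apart, and $h=\arccos(1/\sqrt3)$ lies between $\pi/4$ and $\pi/3$. All the ordering conditions of [7] hold, and its rule for $k$ satisfies (5) without change.

The point $x=(\frac12,\frac12,-\frac1{\sqrt2})$ is at distance $\pi/4$ from $x_6$ and at least $\pi/3$ from the other nodes. Hence $g(x)=t_6+\Delta_6/2$, and $\varphi_6(g(x))=\sigma(0)$ for every $A$.

Let $\sigma(t)=\min\{1,\max\{0,(1+t)/2\}\}$, $A\ge1$ and $f\equiv1$. Then $\delta=0$, so (2) holds, and $c=(0,\dots,0,1)$. Thus $f(x)-N_6(x)=1/2$, whereas the right side of (3) is zero.

The failure is not special to this $\sigma$ or to constant $f$. Take the logistic function and $f(z)=K+z\cdot e_1$, and for each $K$ choose $A$ satisfying (2). Then $\omega$ does not depend on $K$, while Theorem 2(ii) gives $f(x)-N_6(x)=K/2+O(1)$ as $K\to\infty$.

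**Remark 1** The estimate can also be restored without changing $g$. Take $a_n=0$ and $b_n=A$ in (1), so that $\varphi_n\equiv\sigma(A)$. Our proofs use only (7) and $|\varphi_j|\le\|\sigma\|$, so they still apply. The extra term in (ii) is now at most $\delta|f_n|\le\delta V$. Under (2), this interpolant therefore satisfies (3) on all of $\mathbb S^d$ with $C=9+6\|\sigma\|$.

**Remark 2** The factor $\tau_X^d$ enters only through hypothesis (2). If $f$ is not constant, then $\delta\le1/(4n)$ and $\delta V\le\omega$ for all large $A$. For such $A$ we have $\varepsilon\le(10+8\|\sigma\|)\,\omega(f,h_X)$, whatever the mesh ratio and the dimension.

**Remark 3** To keep the summation limit printed in [7], choose any $x_{n+1}\ne x_n$ and put $t_1=0$ and $t_j=\sum_{i\le j}d(x_i,x_{i+1})$ for $j\ge2$. By (4), $d(x_k,x_m)\le4h+t_m-t_k$ for $k\le m$. Lemma 1 then holds with $6h$ in place of $2h$, and only the numerical constants in Theorem 2 change. Example 1 remains valid with $x_7=x_1$.
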